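# A Width Dichotomy for the Identification of Structured Classes of Subsequential Transductions

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitting a subsequential transducer with a known transition structure to arbitrary data is NP-complete, but the known proof obtains its hardness from a growing input alphabet. This paper asks which transition structures make the problem hard. We define a width $\mathrm{wd}(A)$ for total automata and prove that it determines the complexity up to a polynomial in the exponent. Instances of size $N$ on $A$ can be solved in time $N^{O(\mathrm{wd}(A)^3)}$, while every automaton $A$ can simulate every 3-CNF formula of size $\mathrm{wd}(A)^{\Omega(1)}$. Under a weak non-uniform exponential-time hypothesis, identification on an arbitrary class of structures therefore takes quasi-polynomial time if and only if the class has polylogarithmic width.

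**Keywords:** transducer identification, structured classes of subsequential transductions, structural tractability, treewidth

## 1. Introduction

The SOSFIA algorithm of Jardine et al. (2014) receives the transition structure of a subsequential transducer and recovers its outputs from characteristic data. On other data, its hypothesis may contradict the examples. Schilling (2026) explains this by proving that it is NP-complete to decide whether consistent outputs exist, for every polynomial-time assignment of structures to alphabets. His reduction simulates the homomorphism problem of Ehrenfeucht and Rozenberg (1979) on the transitions leaving one state.

That reduction needs one input character per unknown. In phonological applications the alphabet is fixed, and it is the structure that grows. This raises the question of which structures admit an efficient learner that is consistent on all data.

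The closest positive results restrict the data. Mayer et al. (2017) fit one-state tree-to-string transducers to samples closed under subtrees, and Reidenbach and Schmid (2014) match patterns whose relational encodings have bounded treewidth. Fernau et al. (2016) study the homomorphism problem under numerical parameters. We know of no earlier classification by transition structure.

This paper gives such a classification. Treewidth alone does not provide it: we exhibit two families of binary automata, both of bounded treewidth, one tractable and the other NP-complete. The additional condition concerns states with many ways in and many ways out. Apart from a small set of exceptions, a run through such states must meet at most two unknown outputs.

The form of the result follows Grohe (2007) on constraint satisfaction and, more closely, Chandrasekaran et al. (2008) on graphical models. From the latter we take the plan of embedding planar instances non-uniformly in a grid minor. From Schilling (2026) we take the treatment of transitions as unknowns and the use of empty outputs to silence paths.

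Sections 2 and 3 give the preliminaries and define width. Section 4 presents the algorithm. Section 5 constructs three hard families of homomorphism instances, and Section 6 proves that every structure of large width simulates one of them. Section 7 lists the remaining questions.

## 2. Preliminaries

### 2.1. Structures and transducers

The empty string is $\lambda$. The output alphabet $\Gamma$ is fixed and contains $0$ and $1$. A *structure* $A$ is a total deterministic automaton over an alphabet $\Sigma$, all of whose states $Q$ are reachable. Its size is $|A|=|Q||\Sigma|$. A *transducer on $A$* consists of an initial output, an output for each transition, and a final output for each state. These transducers define the structured class whose canonical congruence is that of $A$. A *sample* is a finite subset of $\Sigma^*\times\Gamma^*$.

### 2.2. Skeletons

Graphs are directed and may have loops and parallel edges. An edge goes from its *tail* to its *head*. Paths are simple, whereas walks need not be. Every vertex reaches itself.

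To the transition graph of $A$, add a vertex $s$ with an edge to the initial state, and a vertex $t$ with a *final edge* from each state. A state with at least two incoming edges is a *junction*. The *skeleton* $S=S(A)$ is obtained by contracting the incoming edge of every other state. Its vertices are $s$, $t$ and the junctions.

Input strings correspond bijectively to *complete walks*, meaning walks from $s$ to $t$. A labeling of the edges of $S$ by strings thus defines a transduction by concatenation.

**Lemma 1** *Transducers on $A$ and labelings of $S$ define the same transductions. Every junction has at least two incoming edges and at least one final edge. If $|\Sigma|\ge2$, it has more non-final outgoing edges than final ones.*

**Proof** The contracted edges form trees rooted at $s$ and at the junctions. Given a transducer, prefix the output of each uncontracted edge with the output of the tree path to its tail. Conversely, extend a labeling by giving contracted edges the output $\lambda$. A tree of $p$ states rooted at a junction has $p$ final edges and $p(|\Sigma|-1)+1$ other uncontracted outgoing edges. ■

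### 2.3. Graphs and computational complexity

Treewidth, planarity and connectedness refer to the underlying undirected graph. The *$R$-wall* has vertices $(i,j)$ for $1\le i,j\le R$. It has all edges $(i,j)(i,j+1)$, and the edges $(i,j)(i+1,j)$ with $i+j$ even. We use four known results.

- **(F1)** Binary constraint problems of treewidth at most $k$, with $n$ variables and domains of size at most $d$, are solvable in time $(nd)^{O(k)}$. This includes testing the treewidth and finding a decomposition (Arnborg et al., 1987; Freuder, 1990).
- **(F2)** A graph containing no subdivision of the $R$-wall has treewidth $R^{O(1)}$. This follows from the polynomial grid-minor theorem (Chekuri and Chuzhoy, 2016), since a wall is a subgraph of a grid with maximum degree three.
- **(F3)** Every 3-CNF formula $\varphi$ can be transformed into one of polynomial size with a planar incidence graph, whose satisfying assignments restrict exactly to those of $\varphi$. This is the crossover construction of Lichtenstein (1982).
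- **(F4)** Every planar graph can be drawn with vertices as disjoint vertical segments and edges as horizontal segments that meet only the segments of their ends (Tamassia and Tollis, 1986).

## 3. Identification Problems and Width

Definition 2 is the Structured Subsequential Transducer Identification Problem of Schilling (2026), with the structure included in the input.

**Definition 2** *For a class $\mathcal A$ of structures, $\mathcal A$-SSTIP asks, given $A\in\mathcal A$ and a sample, whether some transducer on $A$ is consistent with the sample.*

Labels can be taken to be substrings of sample outputs, so a consistent labeling is a polynomial-size witness.

For a vertex $v$ of $S$, let $\mathrm{past}(v)$ be the set of edges on walks ending at $v$, and $\mathrm{future}(v)$ the set of edges on walks starting at $v$. Call $v$ a *$k$-hub* if both sets have more than $k$ elements. A *$k$-cluster* is a connected component of the subgraph induced by the $k$-hubs.

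**Definition 3** *The* width *$\mathrm{wd}(A)$ is the least $k\ge1$ such that:*

- **(W1)** *$S$ has treewidth at most $k$.*
- **(W2)** *For every $k$-cluster $C$ there is a set $F_C$ of at most $k$ edges such that every complete walk meeting $C$ has at most two occurrences of edges outside $F_C$.*

Clearly $\mathrm{wd}(A)=O(|A|)$. Unary structures have one junction and width at most $2$.

The width is at least the number of edges in any strong component of $S$. For smaller $k$, the component consists of hubs, and a walk can repeat one of its edges outside $F_C$. Applying this to a terminal component of $S-t$ gives $\mathrm{wd}(A)\ge|\Sigma|$. A growing alphabet is therefore one source of large width.

**Example 4** Let $A_{n,r}$ be the structure over $\{a,b\}$ that counts the $b$s, counts the $a$s since the last $b$ up to $n$, and enters a sink on the $r$th $b$. Let $q_j$ be the state just after the $j$th $b$.

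The skeleton of $A_{n,2}$ has six vertices. All but eleven of its edges belong to the parallel classes $s\to q_1$, $s\to t$, $q_1\to q_2$ and $q_1\to t$, so its width is at most $11$. The skeleton of $A_{n,3}$ has only eight vertices, but it has three classes of $n$ parallel edges in series. Theorem 5 shows that the first family is tractable, and Corollary 16 shows that the second is NP-complete.

## 4. Identification on Structures of Small Width

At a vertex that is not a hub, we can enumerate all labelings of its past or of its future. Inside a cluster, guessing the labels of $F_C$ leaves equations with at most two unknowns, and these can be solved by propagation. A tree decomposition combines the pieces.

**Theorem 5** *Given $A$ and a sample of total size $N$, one can find a consistent transducer on $A$, or report that none exists, in time $N^{O(\mathrm{wd}(A)^3)}$.*

**Proof** Find $k=\mathrm{wd}(A)$ and the sets $F_C$ by exhaustive search in time $N^{O(k)}$. A candidate for $F_C$ is checked by a reachability test that counts up to three. Restrict all labels to the $O(N^2)$ substrings of sample outputs, including $\lambda$.

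Call $v$ *early* if $v\ne t$ and $|\mathrm{past}(v)|\le k$. Call it *late* if it is neither early nor a hub, in which case $|\mathrm{future}(v)|\le k$. Pasts grow and futures shrink along walks. Every complete walk therefore visits early vertices, then possibly vertices of one cluster, and then late vertices.

A cluster $C$ has at most $2k+2$ neighbors. Suppose an early neighbor $u\ne s$ meets no edge of $F_C$. Take an edge entering $u$, an edge from $u$ to a hub $v\in C$, and an edge of $\mathrm{future}(v)\setminus F_C$. These occur in order on a complete walk, contradicting (W2). The argument for late neighbors other than $t$ is symmetric.

Contract each cluster, and define a constraint problem on the resulting graph. Its domains are as follows.

- The value of an early vertex is a labeling of its past.
- The value of a late vertex is a labeling of its future.
- The value of a cluster $C$ is a tuple of values for its neighbors, such that the edges incident with $C$ can be labeled to fit all examples whose walks meet $C$.

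To test the last condition, enumerate the labels of the edges of $F_C$ incident with $C$. Each relevant example becomes an equation with at most two occurrences of unlabeled edges. Join two such edges if they occur in the same equation. In each connected component, the label of one edge determines all the others, since it determines their lengths and positions in the outputs. Try every label for that edge, treating the components independently. All domains can thus be listed in time $N^{O(k^2)}$.

There are three kinds of constraints.

- Adjacent early vertices agree where both values are defined, and likewise for adjacent late vertices.
- A cluster agrees with each of its neighbors.
- For an edge from an early vertex to a late one, some label of that edge fits all examples using it, given the values at its ends.

A consistent labeling satisfies these constraints. Conversely, if $v$ is early and $e\in\mathrm{past}(v)$, then a path of early vertices joins the head of $e$ to $v$. Hence all early values agree on $e$, and similarly for late values. Every remaining edge goes from early to late or is incident with exactly one cluster. A solution therefore combines into a labeling that fits every example.

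The constraint graph is a minor of $S$, so (F1) gives the stated time. ■

On a class of bounded width, one can therefore run SOSFIA and call this algorithm whenever its hypothesis is inconsistent. The resulting polynomial-time learner identifies in the limit and always fits its data.

## 5. Three Hard Families of Homomorphism Instances

A *system* is a finite set of equations $x=y$, where $x$ is a nonempty string of unknowns and $y\in\Gamma^*$. Its size is its total length. It *expresses* a formula $\varphi$ if each variable has an associated unknown and two strings encoding its truth values, so that the solutions restrict exactly to the encoded satisfying assignments.

Different structures allow different left sides, so we need hardness for several shapes of system.

**Definition 6**

1. *A* star system *has* center *unknowns and disjoint pairs $(z,c)$ of further unknowns, called* rays. *Every left side is a substring of $azc$ for some center $a$ and ray $(z,c)$. Reversing both sides of all equations gives a* reversed star system.
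2. *A* chain system *has its unknowns arranged in a line, each marked* inner, entry *or* exit. *Every left side lists in order the inner unknowns of an interval, of which there is at least one. It may also begin with the first member of the interval if that is an entry, and end with the last if that is an exit.*
3. *A* planar system *is based on a simple planar digraph $H$ without isolated vertices. Each vertex $X$ has an equation $a_Xc_X=Y_X$. Each arc $(X,X')$ has its own unknowns $z,d$, and equations with left sides among $a_Xz$, $zc_{X'}$, $a_Xzc_{X'}$ and $zd$.*

**Lemma 7** *Every 3-CNF formula is expressed by a star system, a reversed star system, a chain system and a planar system, all constructible in polynomial time.*

**Proof** Repeat literals so that every clause has exactly three.

*Stars.* Every use of a ray below takes a fresh one. For $w\in\{1,0,01,001\}$, the equations $az=w$ and $zc=w$ make $z$ both a prefix and a suffix of $w$. Hence $a\in\{\lambda,w\}$. Call $a$ a *bit of type $w$*, and say that it is *on* if $a=\lambda$.

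Let $a,a'$ be bits of types $w,w'$, neither a prefix of the other. The equations
$$az=ww',\qquad a'zc=w'ww'$$
are solvable exactly when one bit is on and the other is off. This provides negation between type $1$ and each other type. Negating along the types $1,01,001,1$ also provides negation within type $1$.

Represent variables by bits of type $1$. For each clause, derive bits $a_1,a_2,a_3$ of types $0,01,001$, each on exactly when its literal is false. With a fresh center $b$, add
$$\begin{aligned}
a_1z_1&=0,& bz_1c_1&=001,\\
a_2z_2&=01,& bz_2c_2&=00101,\\
a_3z_3&=001,& bz_3c_3&=001001.
\end{aligned}$$
If all three bits are on, the first line gives $b\in\{\lambda,0\}$, the second excludes $\lambda$, and the third excludes $0$. If $a_1$, $a_2$ or $a_3$ is off, then $b=001$, $b=\lambda$ or $b=0$, respectively, gives a solution. Reversal yields the reversed star system.

*Chains.* Take inner unknowns $\ell_1,r_1,s_1,\ell_2,r_2,s_2,\ldots$ with $\ell_ir_i=0$ and $s_i=1$. Put $x_i=|\ell_i|$. Entries and exits are placed between $\ell_i$ and $r_i$ as needed. For $i<j$, the product $E_{ij}$ of the inner unknowns from $r_i$ to $\ell_j$ has value
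$$0^{1-x_i}\,1(01)^{j-i-1}\,0^{x_j}.$$
For $i<p<j$, let $U=1(01)^{j-i-1}$ and $V=1(01)^{p-i-1}$. With a fresh entry and two fresh exits, impose
$$aE_{ij}c=U\,00\,U1\,00\,U0,\qquad aE_{ip}c'=U\,00\,U1\,00\,V.$$
The first right side contains only the three displayed occurrences of $U$. Placing $E_{ij}$ at the first gives a solution exactly when $x_i=1$. The second works exactly when $x_j=0$, and the third exactly when $x_p=0$. The equations thus express $x_i\vee\neg x_p\vee\neg x_j$. Their mirror image, with two entries and one exit, expresses $x_i\vee x_p\vee\neg x_j$.

Fix the first bit to $0$ and the last to $1$. We obtain both $\neg x\vee\neg x'$ and $x\vee x'$ for any two other bits. This gives negation, and hence copying. Each clause can now be imposed on three fresh bits tied to its literals.

*Planar systems.* Apply (F3), and assume that every variable occurs in a clause. On an arc $(X,X')$ we use two constructions.

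- **(A)** The equations $a_Xz=Y_X$ and $zc_{X'}=Y_{X'}$ say that $c_X=a_{X'}$.
- **(B)** The equations $a_Xzc_{X'}=Y_XY_{X'}$ and $zd=y$ say that $c_Xa_{X'}$ is a prefix of $y$.

A *$\sigma$-bit* is a vertex with $Y_X=\sigma\in\{0,1\}$. Here we say that it is *on* if $a_X=\sigma$. Construction (A) negates a $\sigma$-bit. Construction (B) from a $1$-bit to a $0$-bit, with $y=10$, says that they are not both on. Together they let us attach to a $0$-bit a $1$-bit that must be on when the $0$-bit is on, and is otherwise unconstrained.

Represent variables by $0$-bits. For each clause, derive a $0$-bit $X_1$, a $1$-bit $X_2$ and a $0$-bit $X_3$, each able to be off exactly when its literal is true. Add a vertex $X$ with $Y_X=010$ and three arcs:

- use (B) on $(X,X_1)$ with $y=0100$;
- use (B) on $(X,X_2)$ with $y=0101$;
- use $a_{X_3}zc_X=010$ on $(X_3,X)$.

With all bits off, the possible values of $c_X$ are $0$, $\lambda$ and $010$. Turning on $X_1$, $X_2$ or $X_3$ excludes exactly the first, second or third of these values. This expresses the clause. The graph $H$ subdivides the incidence graph, with parallel edges for repeated literals, so it is planar. ■

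## 6. Simulation within Structures of Large Width

We identify unknowns with selected edges of $S$ and force every other edge to output $\lambda$. The selected edges must leave enough walks to enforce this.

**Definition 8** *An edge set $Z$ is* removable *if every vertex lies on a complete walk avoiding $Z$. The skeleton* hosts *a system if the unknowns can be identified with distinct edges forming a removable set $Z$ such that, whenever $zz'$ is a substring of a left side, a walk avoiding $Z$ joins the head of $z$ to the tail of $z'$.*

*The skeleton* simulates *a system if it hosts a system whose solutions restrict exactly to those of the original.*

All hosted systems below have size polynomial in $|A|$ and the size of the original system. If $Z$ has no final edges, it is removable as soon as the head of each of its edges is reachable from $s$ without using $Z$.

**Lemma 9** *If $S$ hosts a system, there is a polynomial-size sample whose consistent labelings are exactly the solutions, extended by $\lambda$ outside $Z$. For each unknown, some input of polynomial length has the value of that unknown as its output under all these labelings.*

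**Proof** For each edge outside $Z$, take a complete walk through it avoiding $Z$, with output $\lambda$. For each equation $x=y$, take a complete walk whose edges in $Z$ spell $x$, with output $y$. To read an unknown, take a complete walk using it once and using no other member of $Z$. Definition 8 provides all these walks. ■

Fix a formula $\varphi$, and let $m$ bound the sizes of its four systems from Lemma 7. **In Lemmas 10 and 12–14, assume that $|\Sigma|\ge2$ and that $S$ simulates none of these systems.** We will bound the width by a polynomial in $m$.

A *spanning tree* will mean a spanning out-tree of $S-t$ rooted at $s$. Given such a tree, $g(v)$ denotes a chosen non-tree edge entering the junction $v$.

### 6.1. Long paths

**Lemma 10** *Every path from $s$ in $S-t$ has fewer than $6m$ edges. Every path in $S-t$ has at most $L=36m^2$ vertices.*

**Proof** Suppose $P=v_0v_1\cdots v_{6m}$ is a path with $v_0=s$. Extend it to a spanning tree $T$. The *origin* of an edge is the largest $i$ such that $v_i$ lies on the tree path to its tail.

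For each $j\ge1$ there is a non-final, non-tree edge $c_j$ of origin $j$. To find one, take a non-final edge leaving $v_j$ that is not on $P$. If it belongs to $T$, descend through it to a leaf and take a non-final edge leaving that leaf.

Consider the edges $g(v_j)$ with $m<j\le3m$. Suppose first that at least $m$ have origin at least $m$. Use these as the unknowns $z$ of the star system, and use $g(v_1),\ldots,g(v_m)$ as centers. Choose the unknowns $c$ from $c_{3m+1},\ldots,c_{6m}$, avoiding the at most $2m$ edges already chosen. All selected edges lie outside $T$, and $T$ provides the joining walks. Thus $S$ hosts the star system.

Otherwise there are $j_1<\cdots<j_m$ in this range whose edges $g(v_{j_i})$ have origin less than $m$. Identify the $i$th unknown of the chain system with $g(v_{j_i})$ if it is an entry, with $c_{j_i}$ if it is an exit, and with the edge of $P$ entering $v_{j_i}$ if it is inner.

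These edges are distinct, since entries and exits have different origins. Replacing each selected edge of $P$ by $g(v_{j_i})$ gives a spanning tree avoiding all selected edges. The joining walks follow $T$ between consecutive selected edges. Thus $S$ hosts the chain system.

For the second claim, let $P'$ be any path, and take a path from $s$ to its first vertex. The at most $6m$ vertices of the latter cut $P'$ into at most $6m$ segments, each meeting it only in the segment's first vertex. Every segment is then part of a path from $s$, so it has at most $6m$ vertices. ■

### 6.2. Hubs with many ancestors or descendants

The next lemma selects gadgets that do not obstruct each other's walks.

**Lemma 11** *Consider $p$ lists of items. Each item marks some objects and has a* support *of at most $\sigma$ objects. Suppose each object is marked by at most $\mu$ items of each list, and every list has more than $p^2\sigma\mu$ items. One can choose an item from each list so that none marks an object in the support of the item chosen from another list.*

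**Proof** Choose independently and uniformly. Each ordered pair of lists causes a violation with probability less than $1/p^2$. ■

**Lemma 12** *There is $K=m^{O(1)}$, with $K>3m$, such that the following hold for every junction $v$.*

1. *If $|\mathrm{past}(v)|\ge K$, then $v$ reaches fewer than $K$ junctions.*
2. *If $|\mathrm{future}(v)|\ge K$, then fewer than $K$ junctions reach $v$.*

**Proof** Fix a spanning tree $T$ and suppose that one of the claims fails. We construct candidate centers and rays, all joined through $v$. Each candidate marks its own unknown edges. Its support consists of those edges, its joining paths, and paths from $s$ to the heads of its unknowns. All these paths will avoid its own unknowns.

*Claim 1.* At least half of $\mathrm{past}(v)$ lies outside $T$. Each such edge is a candidate center, joined to $v$ by a path from its head.

For each junction $u\ne v$ reachable from $v$, define a walk $R$ from $v$ to $u$.

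- If $v$ reaches the tail of $g(u)$, take a path to that tail followed by $g(u)$.
- Otherwise take any path from $v$ to $u$.

Let $z$ be the last edge of $R$, and choose a leaf of $T$ at or below $u$. Since $R$ leaves each vertex at most once, this leaf has a non-final outgoing edge $c$ not on $R$. The tree joins $z$ to $c$.

In the first case, $T$ avoids $z$ and $c$. In the second, replacing the tree edge into $u$ by $g(u)$ gives a spanning tree avoiding both. Thus $(z,c)$ is a candidate ray. An edge serves as $z$ for at most one $u$, and as $c$ for at most $L$.

*Claim 2.* By Lemma 1, at least half of $\mathrm{future}(v)$ is non-final, and at least half of those edges lie outside $T$. These are candidate centers for the reversed star system.

For each junction $u\ne v$ that reaches $v$, take a path from $u$ to $v$ with first edge $e=(u,u')$. Put $c=g(u)$.

- If $e$ lies on the tree path to the tail of $g(u')$, put $z=g(u')$. The tree joins $c$ to $z$ and avoids both.
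- Otherwise put $z=e$. If $e\in T$, replace it by $g(u')$ to obtain a spanning tree avoiding $c$ and $z$.

The remainder of the path joins $z$ to $v$. Each edge is marked by at most three of these rays.

In either claim, take $m$ copies of the center list and $m$ copies of the ray list. The lists have at least $K/4$ items, with $\sigma\le5L$ and $\mu\le L+1$. For a suitable polynomial $K$, Lemma 11 selects distinct unknowns whose joining and access paths avoid all selected edges. Then $S$ hosts the star system or its reversal. ■

### 6.3. Large clusters

By Lemma 12, a hub can only arise from large sets of parallel edges. We show that these sets interact in small groups.

**Lemma 13** *There is $k_0=m^{O(1)}$ such that (W2) holds for all $k\ge k_0$.*

**Proof** A *bundle* is the set of all non-final edges with a given tail and head, provided there are at least $K$. We will select at most $3m$ unknowns from any bundle, which does not affect reachability. Write $B<B'$ if the head of $B$ reaches the tail of $B'$.

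There are no bundles $B<B'<B''$, even with repetitions, since their edges would host the star system. Joining $B$ to $B'$ whenever $B<B'$ therefore gives a bipartite graph. Call its sides the *first* and *second* bundles. Its degree is at most $K^2$ by Lemma 12.

We first show that its components have size $m^{O(1)}$. Take a breadth-first tree of a component, rooted at a first bundle.

*Private edges.* Let $B^+$ be a first bundle at depth at least four. Let $B'$, $B$ and $B^-$ be its parent, grandparent and great-grandparent. The head of $B^+$ does not reach the head of $B$, since $B^+$ is not adjacent to $B^-$. On a path from the head of $B$ to the tail of $B'$, let $z(B^+)$ be the edge entering the first vertex reachable from the head of $B^+$. This choice has the following property.

> $(*)$ If a walk from the head of a bundle $J$ to the tail of a bundle $J'$ uses $z(B^+)$, then $J\ne B^+$, and $J'$ is adjacent to both $B$ and $B^+$.

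No private edge lies on a walk to the tail of a first bundle, since that would put three bundles in series. Consequently, a set of private edges is removable if, for each chosen $B^+$, none of them lies on a walk from $B^+$ to its parent. Indeed, the head of $z(B^+)$ can then be reached through $B^+$.

*The tree is shallow.* Suppose it has a branch $B_0,\ldots,B_{2m+2}$. Put $z_i=z(B_{2i+2})$ for $1\le i\le m$. Among walks between consecutive bundles of the branch, $(*)$ allows $z_i$ only on those from $B_{2i}$ to $B_{2i+1}$. These edges are therefore distinct and form a removable set.

Use them as the inner unknowns of the chain system. Replace each equation $az_i\cdots z_jc=y$ by
$$\alpha_lz_l\beta_l=y\quad(i\le l\le j),\qquad \alpha_{l+1}\beta_l=y\quad(i\le l<j).$$
Here $\alpha_l\in B_{2l}$ and $\beta_l\in B_{2l+1}$ are fresh, except that $\alpha_i=a$ and $\beta_j=c$. An absent entry or exit remains absent. The new equations force $\alpha_{l+1}=\alpha_lz_l$, and they are solvable exactly when the old equation holds. Thus $S$ would simulate the chain system.

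*Its levels are small.* Suppose some even depth $r+2\ge4$ contains $m(K^4+1)$ bundles. Choose $m$ of them, $B_1^+,\ldots,B_m^+$, no two with a common neighbor. Let $B_j'$ and $B_j$ be their parents and grandparents. Take $z_j=z(B_j^+)$ and some $c_j\in B_j'$ as the rays of the star system.

By $(*)$, $z_j$ lies on no walk between bundles that starts at $B_j^+$, ends at $B_i'$ with $i\ne j$, or ends at depth less than $r$. Hence these edges form a removable set, and the required joining walks exist.

For each center $a$, let $y_a$ be the right side of an equation beginning with $a$. Put a copy $a_J$ in every first bundle $J$ on the tree paths to the $B_j$, and an auxiliary unknown $\beta_{a,J'}$ in every second bundle $J'$ on these paths. For consecutive bundles, impose $a_J\beta_{a,J'}=y_a$. This says exactly that the copies are one and the same prefix of $y_a$. Using the copy in $B_j$ for equations on ray $j$ would simulate the star system.

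The depth, the even levels and the degree are thus polynomially bounded, and so are the components.

*The exceptional sets.* Let $k\ge2K^3$ and let $C$ be a $k$-cluster. By Lemmas 1 and 12, every hub has a bundle in its past and another in its future. Two bundles in the past of one hub have a common neighbor, and adjacent hubs share a bundle in their pasts. All bundles in the pasts of $C$ therefore lie in one component. Each is in the past of fewer than $K$ junctions, so $|C|=m^{O(1)}$, independently of $k$.

Let $F_C$ contain the non-final edges outside bundles that lie in the past or future of a vertex of $C$. There are at most $2K^3|C|$ of them. Add the final edges of those junctions reachable from $C$ that have no outgoing bundle. By Lemma 1, this at most doubles the size.

On a complete walk meeting $C$, every edge outside $F_C$ belongs to a bundle or is a final edge at the tail of a bundle. Three such occurrences would give three bundles in series. Hence (W2) holds once $k$ also exceeds this bound on $|F_C|$. ■

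### 6.4. The dichotomy

**Lemma 14** *The treewidth of $S$ is $m^{O(1)}$.*

**Proof** A large wall would simulate the planar system. Directed paths are short, so long paths in the wall change direction repeatedly. Equations $ac=Y$ carry a value across these changes. Appendix A gives the construction. ■

**Theorem 15** *There is a constant $\kappa$ with the following property. Let $\varphi$ be a 3-CNF formula of size at least $2$, and let $\mathrm{wd}(A)>|\varphi|^\kappa$. There are a sample and, for each variable of $\varphi$, an input string and two output strings encoding its truth values, all of total size $|A|^{O(1)}$. On these inputs, the transducers on $A$ consistent with the sample produce exactly the encodings of the satisfying assignments of $\varphi$.*

**Proof** Unary structures have width at most $2$, so we may assume $|\Sigma|\ge2$. Lemma 7 gives $m=|\varphi|^{O(1)}$. If $S$ simulated none of the four systems, Lemmas 13 and 14 would give $\mathrm{wd}(A)\le|\varphi|^\kappa$ for an absolute constant $\kappa$. It therefore simulates one of them, and Lemma 9 applies. The size bound follows from $\mathrm{wd}(A)=O(|A|)$. ■

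When the simulation is explicit, we obtain ordinary NP-completeness over a fixed alphabet.

**Corollary 16** *With binary input and output alphabets, $\mathcal A$-SSTIP is NP-complete for the structures $A_{n,3}$. It is also NP-complete for the input strictly local structures, which remember the last $k$ characters, as $k$ varies.*

**Proof** For $n>m$, the three parallel classes of $A_{n,3}$ host the star system. In the strictly local structure, all $2^k$ states of length $k$ are junctions, and a de Bruijn sequence gives a path through them. Choose the least $k$ with $2^k\ge6m$. The constructions in Lemmas 7, 9 and 10 then run in polynomial time. ■

For arbitrary classes, we use a weak form of the non-uniform exponential-time hypothesis.

> **(H)** There is $\delta>0$ such that, for all sufficiently large $n$, circuits deciding satisfiability of 3-CNF formulas on $n$ variables have size at least $2^{n^\delta}$.

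**Corollary 17** *Assume (H), and let $\mathcal A$ be any class of structures. Then $\mathcal A$-SSTIP is solvable in quasi-polynomial time if and only if $\mathrm{wd}(A)$ is bounded by a polynomial in $\log|A|$ on $\mathcal A$.*

**Proof** Theorem 5 gives sufficiency, without (H).

For necessity, introduce a selector $s_\theta$ for every possible clause $\theta$ on $n$ variables. Let $\Phi_n$ be the conjunction of the clauses $\neg s_\theta\vee\theta$, split into 3-CNF with auxiliary variables. Its size is $O(n^3)$.

Given $A\in\mathcal A$ of sufficiently large width, Theorem 15 applies to $\Phi_n$ for some $n=\mathrm{wd}(A)^{\Omega(1)}$. Hardwire the resulting sample and strings into a circuit. Given a formula on $n$ variables, the circuit adds one example per selector, specifying whether that clause is present. The enlarged sample is consistent exactly when the formula is satisfiable.

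An algorithm running in time $2^{O(\log^cN)}$ thus gives satisfiability circuits of size $2^{O(\log^c|A|)}$. By (H), $n^\delta=O(\log^c|A|)$, which bounds the width as required. ■

## 7. Conclusion

One parameter governs the difficulty of fitting outputs to a known transition structure. Small width gives an algorithm for all samples, and every structure of large width contains a proportionately hard instance, up to a polynomial loss.

The classification is exact for quasi-polynomial time. For polynomial time, we have shown that bounded width is sufficient and, under (H), that polylogarithmic width is necessary. The range between them remains open. Our simulations also use erasing outputs and the totality of the structure, so nonerasing transducers and partial structures may have different boundaries.

## Appendix A. Proof of Lemma 14

**Proof** Call the strong components of $S-\{s,t\}$ *nodes*, and let $G$ be the acyclic graph obtained by contracting them. Each node has fewer than $K$ vertices by Lemma 12, so it suffices to bound the treewidth of $G$. Directed paths in $G$ have at most $L$ nodes.

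Suppose $G$ contains a subdivided $R$-wall $W$, where $R$ is a sufficiently large polynomial in $m$. We will simulate the planar system, whose graph is $H$. This contradiction and (F2) prove the lemma.

Regard each edge of $W$ as a particular edge of $S$. Give each subdividing node the coordinates of an end of its wall edge, and measure distance by the maximum difference of coordinates. The *rows* of $W$ are its horizontal paths. Its *columns* are the disjoint vertical zigzags on second coordinates $2j-1,2j$.

*Step 1: a tree and spare edges.* Call a node *cyclic* if it contains an edge, and *plain* otherwise. At each plain node, pair two incoming edges and pair two non-final outgoing edges. These pairs form two matchings on the edges of $S$. Their union is bipartite, so we can color the edges to give every pair one red and one blue member.

Construct a spanning tree $T$ that enters each node exactly once.

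- At a plain node $v$, use the blue member of its incoming pair. Let the *spare edge* $\gamma(v)$ be the red member.
- At a cyclic node $v$, use any entering edge and an internal out-tree rooted at its head. Let $\gamma(v)$ be an internal edge entering that root.

No spare edge belongs to $T$. Every plain node has a blue non-final outgoing edge, and this edge is not spare.

*Step 2: locations for the arcs.* Draw $H$ by (F4). After perturbation and rescaling, vertices have distinct even horizontal coordinates, arcs have distinct vertical coordinates, and all coordinates are integers of size $O(m)$. Replace each integer point by a large square block of $W$. For each arc, choose a block it crosses at an odd horizontal coordinate.

Put $\rho=100m$. A *spot* is a node of $W$ that reaches, in $G$, no other node of $W$ within distance $\rho$. In particular, all wall edges at a spot enter it. Starting at any node, move to another reachable wall node within distance $\rho$ for as long as possible. This finds a spot within distance $\rho L$.

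Blocks of polynomial size therefore contain any prescribed polynomial number of spots that are pairwise more than $2\rho$ apart and more than $\rho+2L$ from the block boundary.

For each such spot $v$, choose a leaf $\ell$ of $T$ at or below the vertex where $T$ enters $v$. Choose two non-final edges $c,d$ leaving $\ell$. Let $v$ mark the wall nodes within distance $\rho$. Let its support consist of the nodes met by the tree path to $\ell$ and the nodes containing the heads of $c$ and $d$.

Lemma 11, with $\sigma=L+2$ and $\mu=1$, selects one spot for each arc. The selected spots have distinct leaves, since a shared leaf would put one spot in the support of another.

For a selected spot $v$, call the nodes other than $v$ that contain $\ell$ or a head of $c$ or $d$ *forbidden*. There are at most $3m$ forbidden nodes in all. None is a wall node within distance $\rho$ of a selected spot. For its own spot this follows from the definition of a spot, and for the others it follows from the selection.

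*Step 3: drawing the system.* For each vertex of $H$, choose a column segment spanning its blocks and avoiding forbidden nodes. For each arc $(X,X')$, choose a row without forbidden nodes within distance $3m$ of its spot $v$. Take the segment of that row between the two columns.

At least two wall edges enter $v$, and at most one belongs to $T$. Let $z$ be one that does not. Reroute the row within distance $\rho$ of $v$ so that, read from $X$ to $X'$, it traverses $z$ forwards. Either direction can be arranged: this part of the wall contains several disjoint concentric cycles around $z$, along which the two halves of the row can be led disjointly to the desired ends of $z$.

Let $\Pi$ be the union of the columns and rerouted rows. It avoids all forbidden nodes. For each $z$, take the maximal directed path of $\Pi$ ending with $z$. Having at most $L$ nodes, this path starts at a source of $\Pi$ on the same route, before any column is reached.

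Deleting the edges and interior nodes of these paths leaves one connected *cell* for each vertex of $H$. Each deleted path goes from a source in the cell of $X$ to a sink in the cell of $X'$. Its ends retain their other incident edges, so the sources and sinks of the cells are exactly those of $\Pi$.

*Step 4: the unknowns.* For every source $u$ of $\Pi$, put $a_u=\gamma(u)$. For a sink $v$, define $c_v$ to be

- the chosen edge $c$, if $v$ is a selected spot;
- $\gamma(v)$, if $v$ is any other cyclic node;
- a final edge of $v$, if $v$ is any other plain node.

Let $Z$ consist of these edges and the edges $z,d$ of all arcs.

These edges are distinct. Only the edges $z$ belong to $\Pi$. Each selected spare edge has its head in its own node of $\Pi$, which is not a selected spot. The edges $c,d$ of a spot have their ends in that spot or outside $\Pi$, and different spots use different leaves.

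The set $Z$ is removable. The tree $T$ avoids it, so every junction remains reachable. Every junction also retains a final edge, except possibly the plain sinks in the third case above. The blue outgoing edge of such a sink is not spare, is not in $\Pi$, and does not leave a selected leaf. It therefore lies outside $Z$. Since $G$ is acyclic, following these edges eventually reaches a junction with a retained final edge.

*Step 5: the equations.* If a directed path in a cell goes from a source $u$ to a sink $v$, then a walk avoiding $Z$ joins $a_u$ to $c_v$. This follows by considering each kind of node on the path.

- Intermediate nodes contain no edge of $Z$.
- Within a cyclic source, a path from the head of $\gamma(u)$ avoids $\gamma(u)$.
- Within a cyclic sink that is not a selected spot, a path to the tail of $\gamma(v)$ avoids $\gamma(v)$.
- Within a selected spot containing its leaf $\ell$, a path to $\ell$ avoids $c$ and $d$.
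- A selected spot not containing $\ell$ contains no edge of $Z$. Walk to the vertex where $T$ enters it, and follow $T$ to $\ell$.

For each such pair $u,v$ in the cell of $X$, impose $a_uc_v=Y_X$. All sources reaching a given node of the cell also reach a common sink, so their unknowns are equal. Since the cell is connected, all its $a_u$ are equal, and then so are all its $c_v$. These equations say exactly that the cell carries copies of one factorization $a_Xc_X=Y_X$.

Finally, consider an arc $(X,X')$ whose deleted path starts at $u$ and ends at the spot $v$. The same reasoning joins $a_u$ to $z$, and joins $z$ to both $c_v$ and $d$, avoiding $Z$. We can therefore impose the equations of the arc with $a_u$ for $a_X$ and $c_v$ for $c_{X'}$. Thus $S$ simulates the planar system, which is the required contradiction. ■
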